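# Sure Screening Without Positivity or Complete Cases When Missingness Depends on the Response

Claude

*Autonomous unpublished manuscript*

**Abstract** In many genetic studies, whether a predictor is measured depends on the trait under study. We determine what this costs variable screening in a sparse linear model with Gaussian errors and $d$ sub-Gaussian, well-conditioned predictors of otherwise arbitrary law. Missingness depends only on the response, through an unknown mechanism, and each pair of predictors is observed together with overall probability at least a fixed $q$. Observation probabilities may vanish on whole ranges of the response, and no record need be complete. We first show that no marginal utility has the sure screening property in this model, even when the active predictors have correlations $n^{-o(1)}$ with the response. We then give a two-stage method, computed by linear programming, that ranks the $s$ active predictors first when their coefficients exceed $\sqrt s\,N^{-1/2+o(1)}$, where $N=n/\log d$. The subpolynomial loss relative to complete data is unavoidable. For every $\epsilon>0$, small enough $q$ and large enough fixed $s$, the weakest signal that can be screened lies between $N^{-1/2}q^{-(1\mp\epsilon)\log N/\log\log N}$ for large $N$ and $d$. A similar upper bound holds in proportional likelihood ratio models with a continuous response, which may itself be missing.

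**Keywords** missing at random · inverse regression · minimax lower bound · analytic extrapolation · ultrahigh dimensionality

## 1 Introduction

Sequencing and expression studies record far more predictors than subjects, and the analysis usually begins by discarding most of them. Fan and Lv [10] proved that, under suitable conditions, ranking predictors by their correlation with the response retains all the relevant ones. Many other marginal utilities have since been shown to share this sure screening property, see for example [14].

The predictors in such studies are often incomplete, and the response is often the reason. Costly assays may be run only on subjects with selected trait values [15], and different panels may be used for mild and severe cases. Work on screening with incomplete data has mostly concerned missing responses [13, 25]. Zambom and Matthews [27] took up covariates whose missingness depends on the response. They estimated each correlation by normal maximum likelihood, using the factorization of Anderson [1], and proposed a second stage that borrows information from other covariates. In their simulations, losing covariates at extreme responses was the hardest case, and they reported similar behavior for non-normal data. Their work raises three questions. Does marginal screening remain valid without normality? How much can the other covariates help? How weak a signal can be screened under an arbitrary response-dependent mechanism?

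Existing regression theory does not answer these questions. The guarantees of [5, 16, 21, 26] allow general covariates and need no complete records, but assume that entries are missing completely at random. Inverse probability weighting [22] requires positivity, that is, observation probabilities bounded away from zero. Pairwise conditional likelihood [19] and truncated regression [7, 12] allow selection on the response without positivity, but need the entire covariate vector of each record they use.

In this paper we answer the three questions for a linear model with Gaussian errors and sub-Gaussian, well-conditioned covariates. We assume that the mechanism depends only on the response and that every pair of covariates is jointly observed with overall probability at least a fixed $q$. Different pairs may be observed on disjoint sets of response values. Every marginal utility can fail in this model, whereas a method that uses pairs of covariates comes within a subpolynomial factor of the complete-data estimation rate. We prove that such a factor is necessary and identify its exponent as $q\to0$. To our knowledge, neither bound was previously known.

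Several ingredients come from earlier work. The derivative identity behind the method is a form of those in [9, 11]. Polynomial extrapolation of analytic functions is studied in [8] and applied to truncated densities in [6]. Our second stage uses the selectors of [4, 23], and Hermite polynomials are a familiar tool for lower bounds [3].

Section 2 presents the method and the theorems, and Section 3 discusses their limits. All theorems are proved in the Appendix.

## 2 Sure Independence Screening

Let $(\mathbf X_i,Y_i,R_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y,R)$, where $\mathbf X\in\mathbb R^d$, $d\ge3$ and $R\in\{0,1\}^d$. We observe $Y_i$, $R_i$ and those $X_{ij}$ with $R_{ij}=1$. Fix $K\ge10$ and $0<q\le1/2$, and assume the following conditions.

**(C1)** $Y=\alpha+\beta^T\mathbf X+\sigma e$, where $e\sim N(0,1)$ is independent of $\mathbf X$, $\|\beta\|_2\le K$, $1/K\le\sigma\le K$ and $|EY|\le K$.

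**(C2)** For every unit vector $u$, $E\exp[\{u^T(\mathbf X-E\mathbf X)\}^2/K^2]\le2$ and $\mathrm{Var}(u^T\mathbf X)\ge K^{-2}$.

**(C3)** $R$ is independent of $\mathbf X$ given $Y$, and $P(R_j=R_k=1)\ge q$ for all $j,k$.

The probability in (C3) is averaged over $Y$, so it can be checked by counting jointly observed pairs. No smoothness of the mechanism is required.

Let $\mathcal A=\{j:\beta_j\ne0\}$ be the active set, and let $\mathcal M(s,q)$ be the class of laws satisfying (C1)–(C3) with $|\mathcal A|\le s$. The vector $\theta=\beta/\sigma^2$ has the same support as $\beta$. Write
$$N=\frac{n}{\log d},\qquad \ell(x)=\frac{\log x}{\log\log x}.$$
With complete data and $s\le\sqrt d$, the minimax estimation rate is $\sqrt{s/N}$ [20]. Throughout, "large $N$" refers to a threshold that depends on the fixed constants but not on $d$, $s$ or the law.

### 2.1 The correlation coefficient when the covariates are not normal

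Let $\rho_j$ be the correlation between $X_j$ and $Y$. A *marginal utility* applies one and the same function to each of the $d$ samples $\{(Y_i,R_{ij},R_{ij}X_{ij})\}_{i=1}^n$. The covariates are ranked by the resulting values, with ties broken at random. Examples are the complete-pair correlation, the likelihood estimator of [27], distance correlation, and any imputation of $X_j$ from $Y$.

**Theorem 2.1** *For all large $n$ and every $d\ge3$, there is a law in $\mathcal M(2,1/2)$ with the following properties.*

1. *All covariates are observed when $|Y|\le1$, and none otherwise.*
2. *$\beta=(1,1,0,\dots,0)$, $\rho_1\ge e^{-3\ell(n)}$ and $\rho_2\ge1/6$.*
3. *$X_3,\dots,X_d$ are independent standard normal variables, independent of $(X_1,X_2,Y)$.*
4. *For every $k$, every marginal utility ranks $X_1$ among the top $k$ with probability at most $k/(d-1)+1/n$.*

Here $\rho_1$ eventually exceeds $n^{-\kappa}$ for every $\kappa>0$, so the usual signal condition holds. Even so, no marginal utility retains $X_1$ appreciably more often than random selection does. In particular, the sure screening theorem of [27] cannot rest on its moment and signal conditions alone. The bivariate normality assumed in the introduction of that paper cannot simply be dropped.

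### 2.2 Two-Stage Screening

Under (C1), the law of $\mathbf X$ given $Y=y$ is its law given $Y=0$, reweighted by $\exp(y\theta^Tx)$ and normalized. Put $\mu(y)=E(\mathbf X\mid Y=y)$. Differentiating at zero gives
$$b=\Gamma\theta,\qquad\text{where}\quad b=\mu'(0),\quad \Gamma=\mathrm{Cov}(\mathbf X\mid Y=0).\tag{1}$$
Each entry of $b$ and $\Gamma$ involves at most two covariates. A given pair may never be observed near $Y=0$. However, its conditional moments, multiplied by the density $f$ of $Y$, are entire functions of $y$, and we can extrapolate them to zero.

Fix an interval $I=[-B,B]$ and set
$$L=\big\lceil\ell(N)\{1+(\log\log N)^{-1/2}\}\big\rceil,\qquad O_{jk}=\{i:Y_i\in I,\ R_{ij}=R_{ik}=1\}.$$
Steps 1 to 3 below estimate $b$ and $\Gamma$, and Step 4 solves (1).

1. Let $e_0,\dots,e_L$ be the orthonormal Legendre polynomials on $I$. Compute
$$\hat f=\sum_{t=0}^L\Big\{\frac1n\sum_{i:Y_i\in I}e_t(Y_i)\Big\}e_t,$$
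and let $\mathcal F=\{p/\hat f: p\text{ is a polynomial of degree at most }L\}$.

2. For all $j,k$, find weight vectors of smallest maximum norm such that
$$\sum_{i\in O_{jk}}w_i^{jk}g(Y_i)=g(0),\qquad\sum_{i\in O_{jj}}v_i^jg(Y_i)=g'(0)\qquad\text{for all }g\in\mathcal F.$$
Let $\Lambda$ be $n$ times the largest absolute weight.

3. Compute $\hat\mu_j=\sum_iw_i^{jj}X_{ij}$, $\hat b_j=\sum_iv_i^jX_{ij}$ and $\hat\Gamma_{jk}=\sum_iw_i^{jk}(X_{ij}-\hat\mu_j)(X_{ik}-\hat\mu_k)$.

4. Let $\hat\theta$ minimize $\|t\|_1$ subject to $\|\hat\Gamma t-\hat b\|_\infty\le\lambda$, where $\lambda=\Lambda L^5N^{-1/2}$. Rank the covariates by $|\hat\theta_j|$.

If a step is undefined, set $\hat\theta=0$. The method solves $O(d^2)$ linear programs of polynomial size and never estimates the mechanism.

**Theorem 2.2** *Consider a law in $\mathcal M(s,q)$ and either of the following cases.*

*(a) The mechanism is arbitrary, $B=K+(K^2+2K)\sqrt{\log(4/q)}$, and $\delta_N=L^7(128KB/q)^LN^{-1/2}$.*

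*(b) $B>0$ is fixed, $P(R_j=R_k=1\mid Y=y)\ge q$ for all $y\in I$ and all $j,k$, and $\delta_N=L^9N^{-1/2}$.*

*For large $N$, if $s\delta_N\le1$, then*
$$P\big(\|\hat\theta-\theta\|_2\le\sqrt s\,\delta_N\big)\ge1-4/d.$$
*For large $N$, if $\min_{j\in\mathcal A}|\beta_j|\ge K|\mathcal A|^{1/2}\delta_N$, then*
$$P\Big(\min_{j\in\mathcal A}|\hat\theta_j|>\max_{j\notin\mathcal A}|\hat\theta_j|\Big)\ge1-4/d.$$

In both cases $\delta_N=N^{-1/2+o(1)}$. Suppose, for example, that $d\to\infty$, $\log d\le n^\xi$, $s\le n^a$ and $\min_{j\in\mathcal A}|\beta_j|\ge n^{-\kappa}$, with $2\kappa+a+\xi<1$. Then, with probability tending to one, the top $|\mathcal A|$ covariates are exactly the active ones. No condition on marginal correlations is needed, and the conclusion covers the laws of Theorem 2.1.

**Remark 1** Some restriction on the errors is necessary. Let $T$ be uniform on $\{-3,0,3\}$, and let $Y$ be $T$ plus an independent error uniform on $[-1,1]$, so that $Y$ determines $T$. Let $X_1,X_3$ be further independent standard normal variables, and let $X_2=T-X_1$. Hide $X_1$, $X_3$ or $X_2$ according as $T=-3$, $0$ or $3$. Subtracting $X_3$ from the hidden coordinate leaves the data unchanged, but turns $\beta=(1,1,0)$ into $(1,1,1)$. Both laws satisfy (C2) for some $K$ and (C3) with $q=1/3$, so $\mathcal A$ is not identified.

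### 2.3 The Cost of Missing Data

By Theorem 2.2(b), the loss is at most polylogarithmic when all pairs can be observed on a common interval. The next theorem shows that the larger loss in (a) is forced on every method.

**Theorem 2.3** *For every $\epsilon\in(0,1)$ there are $s_0$, $d_0$ and $q_0>0$ such that the following hold for each fixed $q\le q_0$ and all $d\ge d_0$, even if the mechanism and $\sigma=1$ are known.*

*(a) Let $N$ be large. For every screening rule $\hat{\mathcal A}$ with $|\hat{\mathcal A}|\le\sqrt d$, some law in $\mathcal M(s_0,q)$ satisfies*
$$\min_{j\in\mathcal A}|\beta_j|\ge N^{-1/2}q^{-(1-\epsilon)\ell(N)}\qquad\text{and}\qquad P(\mathcal A\subseteq\hat{\mathcal A})\le2d^{-1/8}.$$

*(b) Let $2s_0\le s\le\sqrt d$ and let $N/s$ be large. For every estimator $\tilde\theta$, some law in $\mathcal M(s,q)$ satisfies*
$$P\Big(\|\tilde\theta-\theta\|_2\ge\sqrt{s/N}\;q^{-(1-\epsilon)\ell(N/s)}\Big)\ge1/2.$$

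In Theorem 2.2(a), $B$ grows only like $\sqrt{\log(1/q)}$. Hence $\delta_N=o\{N^{-1/2}q^{-(1+\epsilon)\ell(N)}\}$ when $q$ is small. For such $q$ and fixed $s\ge s_0$, the weakest signal that can be screened over $\mathcal M(s,q)$ therefore lies between
$$N^{-1/2}q^{-(1-\epsilon)\log N/\log\log N}\qquad\text{and}\qquad N^{-1/2}q^{-(1+\epsilon)\log N/\log\log N}.$$
The estimation bounds match in the same sense when $2s_0\le s\le\sqrt d$ and $s=N^{o(1)}$. Thus the worst-case cost of response-dependent missingness exceeds every power of $\log N$ and is below every positive power of $N$.

### 2.4 Non-Gaussian and Missing Responses

Identity (1) also holds in the proportional likelihood ratio model [17, 19]. There the density of $Y$ given $\mathbf X=x$ is proportional to $g(y)\exp(y\theta^Tx)$, and $g$ is unknown. We state the model in its inverse form.

**(C4)** For $y\in I=[-B,B]$, the law of $\mathbf X$ given $Y=y$ is proportional to $\exp(y\theta^Tx)\nu(dx)$. The probability measure $\nu$ satisfies (C2), and its coordinate means lie in $[-K,K]$. The vector $\theta$ has at most $s$ nonzero entries and $\|\theta\|_2\le K$. On $I$, the response has a density bounded by $K$.

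**Theorem 2.4** *Assume (C4), that $R$ is independent of $\mathbf X$ given $Y$, and that $P(Y\in I,R_j=R_k=1)\ge q/2$ for all $j,k$. There are a constant $C=C(K,q,B)$ and an estimator $\check\theta$, computed by linear programming, with the following property. Put $\delta'_N=N^{-1/2}e^{C\ell(N)}$. For large $N$, if $s\delta'_N\le1$, then*
$$P\big(\|\check\theta-\theta\|_2\le s\delta'_N\big)\ge1-3/d.$$
*The estimator does not use $Y_i$ when $R_i=0$.*

The baseline $g$ need not be smooth. The last assertion allows the response to be missing as an unknown function of its own value, since such records can be assigned $R_i=0$.

## 3 Discussion

A marginal correlation averages over all values of the response, including tails in which a covariate may never be seen. The regression direction, by contrast, is determined at a single response value by conditional moments of pairs. This is why borrowing from other covariates, which [27] proposed for efficiency, becomes necessary for valid screening once normality and positivity are both removed.

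The results are asymptotic, with $q$ fixed and large constants, and we report no numerical study. The exponent of the loss is determined only in the limit $q\to0$. When $s$ grows, the two signal thresholds for screening differ by a factor $\sqrt s$, and the estimation bound requires $s\le N^{1/2-o(1)}$. We do not know whether these two restrictions on $s$ can be removed under (C3) alone.

## 4 Appendix

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$, $q$ and $B$. Auxiliary notation is local to each proof. Write $\|\cdot\|_I$ for the supremum norm on $I$.

We use the following classical bounds for a polynomial $p$ of degree at most $D$ [2].

- Markov: $\|p'\|_I\le D^2\|p\|_I/B$.
- Bernstein: $|p'(0)|\le D\|p\|_I/B$, and each coefficient of $p$ in powers of $y/B$ is at most $(1+\sqrt2)^D\|p\|_I$ in absolute value.
- Remez: $\|p\|_I\le(8B/|E|)^D\sup_E|p|$ for every $E\subseteq I$ of measure $|E|>0$.

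The Hermite polynomials satisfy $\mathrm{He}_t(u)=E(u+\mathrm iZ)^t$ and $E\,\mathrm{He}_t(u+Z)=u^t$ for $Z\sim N(0,1)$. Cramér's inequality states that $|\mathrm{He}_t(u)|\le1.09\sqrt{t!}\,e^{u^2/4}$.

We use the norms $\psi_1,\psi_2$ and the concentration inequalities of [24]. In particular, the average of $n$ independent centered variables with $\psi_1$ norms at most one exceeds $t\le1$ in absolute value with probability at most $2e^{-cnt^2}$.

**Lemma 4.1** *Suppose the density of $\mathbf X$ is within a factor 3 of a centered normal density whose covariance eigenvalues lie in $[1/3,3]$. Then (C2) holds and $\|E\mathbf X\|_2\le4$.*

*Proof* For a unit vector $u$, $\mathrm{Var}(u^T\mathbf X)=\min_tE(u^T\mathbf X-t)^2\ge1/9$. Also
$$E\exp\{(u^T\mathbf X)^2/16\}\le1+3\{(5/8)^{-1/2}-1\}<2.$$
By Jensen's inequality $|Eu^T\mathbf X|\le4$, and centering at most doubles the $\psi_2$ norm. ∎

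**Lemma 4.2** *Let $F$ be entire with $|F(z)|\le A\exp(A'|z|^2)$, and let $P$ be its Taylor polynomial of degree $L$ at zero. Then $\|F-P\|_I\le AN^{-1/2}$ once $N$ exceeds a threshold depending only on $A'$ and $B$.*

*Proof* Cauchy's estimate on $|z|=\sqrt L\ge2B$ gives $\|F-P\|_I\le A(Be^{A'}/\sqrt L)^L$. Put $u=\log\log N$. Then
$$L\log\frac{\sqrt L}{Be^{A'}}\ge\frac{\log N}2\,(1+u^{-1/2})\Big(1-\frac{\log u+O(1)}u\Big)\ge\frac{\log N}2$$
for large $N$. ∎

**Lemma 4.3** *Suppose $Y$ has density at most $K$ on $I$, and $P(Y\in I,R_j=R_k=1)\ge q/2$ for all $j,k$. Put $H=128KB/q$. For large $N$, with probability at least $1-2/d$, every polynomial $p$ of degree $D\le2L$ satisfies*
$$\|p\|_I\le\frac{8H^D}{q}\cdot\frac1n\sum_{i\in O_{jk}}|p(Y_i)|\qquad\text{for all }j,k.$$

*Proof* By Chernoff's bound, all $|O_{jk}|\ge nq/4$ except with probability $d^2e^{-nq/16}\le1/d$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $Y$ has uniform error at most $N^{-1/2}$ except with probability $2d^{-2}\le 1/d$.

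Assume both bounds hold. Let $A=n^{-1}\sum_{i\in O_{jk}}|p(Y_i)|$ and $E=\{y\in I:|p(y)|\le8A/q\}$. The set $E$ contains at least $nq/8$ sample points and is a union of at most $2L+1$ intervals. Therefore
$$q/8\le K|E|+2(2L+1)N^{-1/2},$$
so $|E|\ge q/(16K)$ for large $N$. Apply the Remez inequality. ∎

**Lemma 4.4** *Suppose $\theta$ has at most $s$ nonzero entries, the eigenvalues of $\Gamma$ are at least $c_0$, and $\max_{j,k}|\hat\Gamma_{jk}-\Gamma_{jk}|\le c_0/(8s)$. Suppose also that $\|\tilde\theta\|_1\le\|\theta\|_1$, and that $\|\hat\Gamma t-\hat b\|_\infty\le\lambda$ for both $t=\theta$ and $t=\tilde\theta$. Then $\|\tilde\theta-\theta\|_2\le8\sqrt s\,\lambda/c_0$.*

*Proof* Let $h=\tilde\theta-\theta$. The $\ell_1$ norm of $h$ off the support of $\theta$ is at most its $\ell_1$ norm on the support, so $\|h\|_1\le2\sqrt s\|h\|_2$. Hence
$$c_0\|h\|_2^2\le h^T\Gamma h\le2\lambda\|h\|_1+\frac{c_0}{8s}\|h\|_1^2\le4\lambda\sqrt s\|h\|_2+\frac{c_0}2\|h\|_2^2.\qquad∎$$

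### Proof of Theorem 2.1

Let $D$ be the smallest odd integer with $D!\ge n^4$, so that $D=(4+o(1))\ell(n)$. Define
$$h(t)=\frac{\mathrm{He}_D(2t)e^{-t^2}}{3\sqrt{D!}}.$$
Cramér's inequality gives $|h|\le1/2$. With $\phi$ the standard normal density, let $(T,X_1)$ have density
$$\phi(t)\phi(x)\{1+h(t)\,\mathrm{sign}(x)\}.$$
Put $X_2=T-X_1$ and $Y=T+e$, and take the mechanism and the remaining covariates as in the statement. Lemma 4.1 gives (C2), since for $h=0$ the covariance eigenvalues are $1$ and $(3\pm\sqrt5)/2$. Also $T\sim N(0,1)$ and $Y\sim N(0,2)$, so $P(|Y|\le1)>1/2$. The law thus belongs to $\mathcal M(2,1/2)$.

Given $Y=y$, we have $T\sim N(y/2,1/2)$, and $X_1$ has density $\phi(x)\{1+\bar h(y)\,\mathrm{sign}(x)\}$, where
$$\bar h(y)=\frac{e^{-y^2/4}}{3\sqrt{\pi D!}}\int\mathrm{He}_D(2t)e^{-2t^2+ty}\,dt=\frac{(y/2)^De^{-y^2/8}}{3\sqrt{2\,D!}}.$$
A normal moment calculation gives $E(Y^{D+1}e^{-Y^2/8})=\sqrt{2/3}\,(4/3)^{(D+1)/2}D!!$. Since $D!!\ge\sqrt{D!}$,
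$$\mathrm{Cov}(X_1,Y)=\sqrt{2/\pi}\,E\{Y\bar h(Y)\}\ge c\,3^{-D/2}.$$
As $EX_1^2=1$ and $2\log3<3$, this yields $\rho_1\ge e^{-3\ell(n)}$ for large $n$. Moreover, $\mathrm{Cov}(X_1,Y)=\sqrt{2/\pi}\,E\{Th(T)\}\le1/2$. Hence $\mathrm{Cov}(X_2,Y)\ge1/2$, and $\mathrm{Var}(X_2)\le4$ gives $\rho_2\ge1/6$.

On $[-1,1]$ we have $|\bar h|\le n^{-2}$. Delete the second covariate from the data. The law of what remains is within total variation distance $1/n$ of the law in which $X_1$ is replaced by an independent standard normal variable. Under the latter law the $d-1$ utilities are exchangeable, so $X_1$ is among their top $k$ with probability at most $k/(d-1)$. Restoring $X_2$ cannot improve the rank of $X_1$. ∎

### Proof of Theorem 2.2

*Step 1: approximation of conditional moments.* Let $T=\alpha+\beta^T\mathbf X$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The mean and variance of $T$ are bounded, so $c\le f\le K$ on $I$. For $y\in I$, the law of $\mathbf X$ given $Y=y$ has density $\phi_\sigma(y-T)/f(y)\le C$ with respect to the law of $\mathbf X$.

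For integrable $a=a(\mathbf X)$ define
$$G_a(z)=E\{a\,\phi_\sigma(z-T)\},\qquad\mu_a(y)=G_a(y)/f(y)=E(a\mid Y=y).$$
The function $G_a$ is entire and $|G_a(z)|\le Ke^{K^2|z|^2/2}E|a|$. By Lemma 4.2, its Taylor polynomial $P_a$ of degree $L$ satisfies $\|G_a-P_a\|_I\le KN^{-1/2}E|a|$. Note that $G_1=f$.

We have $\|e_t\|_I^2=(2t+1)/(2B)$. By Hoeffding's inequality, except with probability $1/d$, the $t$-th coefficient of $\hat f$ is within $\|e_t\|_ILN^{-1/2}$ of $\int_Ie_tf$ for every $t\le L$. Summing over $t$ gives $\|\hat f-P_1\|_I\le CL^3N^{-1/2}$. Put $\omega=L^4N^{-1/2}$. Bernstein's polynomial inequality then gives
$$\|\hat f-f\|_I+|\hat f'(0)-f'(0)|\le C\omega.$$
In particular, $c\le\hat f\le C$ on $I$ and $|\hat f'(0)|\le C$.

The function $P_a/\hat f$ belongs to $\mathcal F$, and the remainder
$$r_a=\mu_a-\frac{P_a}{\hat f}=\frac{G_a-P_a}{\hat f}+\mu_a\frac{\hat f-f}{\hat f}$$
is linear in $a$. The function $G_a-P_a$ and its derivative vanish at zero, and $\|\mu_a\|_I+|\mu_a'(0)|\le CE|a|$. Thus, simultaneously for all $a$,
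$$\|r_a\|_I+|r_a'(0)|\le C\omega E|a|.\tag{2}$$

*Step 2: size of the weights.* In case (a), $\|Y-EY\|_{\psi_2}\le K^2+2K$, so $P(Y\notin I)\le q/2$ and Lemma 4.3 applies. Except with probability $2/d$, all $g=p/\hat f\in\mathcal F$ and all $j,k$ satisfy
$$|g(0)|+|g'(0)|\le CL\|p\|_I\le\frac{\Lambda^*}n\sum_{i\in O_{jk}}|g(Y_i)|,\tag{3}$$
with $\Lambda^*=CLH^L$.

In case (b), divide $I$ into $4L^2$ equal cells. By Chernoff's bound, except with probability $1/d$, every cell contains at least $cn/L^2$ responses from every $O_{jk}$. By Markov's polynomial inequality, $|p|\ge\|p\|_I/2$ on some cell. Hence (3) holds with $\Lambda^*=CL^3$.

By (3) and the Hahn–Banach theorem, the functionals $g(0)$ and $g'(0)$ are represented by weights of absolute value at most $\Lambda^*/n$. The weights of the method therefore exist, and $\Lambda\le\Lambda^*$. Since $1\in\mathcal F$, we also have $\sum_iw_i^{jk}=1$, $\sum_iv_i^j=0$ and $\Lambda\ge1$.

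*Step 3: centering and curvature.* These last identities make $\hat b$ and $\hat\Gamma$ invariant under translations of $\mathbf X$. We may thus assume $\mu(0)=0$, adjusting $\alpha$ so that $T$ is unchanged. The density bound of Step 1 gives $\|E\mathbf X-\mu(0)\|_2\le C$. Consequently $\|u^T\mathbf X\|_{\psi_2}\le C\|u\|_2$, both unconditionally and given $Y=y\in I$.

For a unit vector $u$ and any $t>0$, the Cauchy–Schwarz inequality gives
$$u^T\Gamma u=\frac{E\{(u^T\mathbf X)^2\phi_\sigma(T)\}}{f(0)}\ge\frac{\phi_\sigma(t)}K\Big\{K^{-2}-CP(|T|>t)^{1/2}\Big\}.$$
Taking $t$ to be a large constant shows that the eigenvalues of $\Gamma$ are at least some $c_0>0$.

*Step 4: estimation of the moments.* Condition on all $(Y_i,R_i)$. The weights are then fixed, and we extend them by zero outside their index sets. By (C3), the $\mathbf X_i$ are independent and follow the conditional laws given $Y=Y_i$. Consider the at most $4d^2$ statistics
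$$\sum_iw_i^{jk}X_{ij},\qquad\hat b_j,\qquad S_{jk}=\sum_iw_i^{jk}X_{ij}X_{ik},\qquad(S\theta)_j=\sum_iX_{ij}\sum_k\theta_kw_i^{jk}X_{ik},$$
where we take $w^{jk}=w^{kj}$. Each is a sum over $i$ of independent terms with $\psi_1$ norm at most $C\Lambda/n$. For the last statistic, this holds because the vector $(\theta_kw_i^{jk})_k$ has Euclidean norm at most $C\Lambda/n$. Except with probability $1/d$, all these statistics are therefore within $C\Lambda N^{-1/2}$ of their conditional means.

Put $\delta=\Lambda\omega$. Exactness on $\mathcal F$ gives
$$\sum_iw_i^{jk}\mu_a(Y_i)-\mu_a(0)=\sum_iw_i^{jk}r_a(Y_i)-r_a(0),$$
and the same holds for $v^j$ with derivatives at zero. By (2), the first three conditional means are within $C\delta$ of $0$, $b_j$ and $\Gamma_{jk}$, respectively. The fourth differs from $(\Gamma\theta)_j$ by at most
$$(\Lambda+1)\sup_{y\in I}\sum_k|\theta_kr_{X_jX_k}(y)|.$$
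For fixed $y$, this sum equals $r_a(y)$ with $a=X_j\sum_k\pm\theta_kX_k$ for suitable signs, and $E|a|\le C$. So this difference is also at most $C\delta$.

Expanding the definition of $\hat\Gamma$ gives $|\hat\Gamma_{jk}-S_{jk}|\le C\delta^2$. Using (1), we obtain
$$\max_{j,k}|\hat\Gamma_{jk}-\Gamma_{jk}|\le C(\delta+\delta^2),\qquad\|\hat\Gamma\theta-\hat b\|_\infty\le C(\delta+\sqrt s\,\delta^2).\tag{4}$$

*Step 5: conclusion.* The exceptional events have total probability at most $4/d$. Outside them, $\lambda=L\delta\le C\delta_N/L$ in both cases. If $s\delta_N\le1$, then for large $N$ both bounds in (4) are at most $\lambda$, and $\lambda\le c_0/(8s)$. Lemma 4.4 yields
$$\|\hat\theta-\theta\|_2\le C\sqrt s\,\delta_N/L,\tag{5}$$
which proves the first claim.

For the second claim take $s=|\mathcal A|$. The signal condition and $\|\beta\|_2\le K$ imply $s\delta_N\le1$. Every active $|\theta_j|$ is at least $\sqrt s\,\delta_N/K$, which exceeds twice the bound in (5) for large $N$. ∎

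### Proof of Theorem 2.3

Choose an integer $m\ge9/\epsilon$. Put $\tau=1/m$, $s_0=m+2$ and $q_0=\{160(m+1)\}^{-m}$, and fix $q\le q_0$. In this proof, constants may depend on $m$.

Write $\mathbf X=(U_0,\dots,U_m,W)$ with $W\in\mathbb R^{d-m-1}$, and let $a=1/(2\sqrt{m+1})$. For each $\gamma$ of small norm $r=\|\gamma\|_2$ we construct a law $P_\gamma$ with coefficient vector $\beta_\gamma=(a,\dots,a,\gamma)$. The idea is to perturb the covariate law so that it nearly cancels the effect of $\gamma$ in every observed pattern.

*Step 1: the mechanism and the null law.* Let $\eta=20q$, $y_l=l/(m+1)$ and $J_l=[y_l,y_l+\eta]$ for $l=0,\dots,m$. Since $\eta\le1/\{2(m+1)\}$, these are disjoint subintervals of $[0,1]$. When $Y\in J_l$, reveal only $U_l$ and $W$. For all other values of $Y$, reveal only $U_0,\dots,U_m$.

Under $P_0$, let $Y\sim N(0,4/3)$ and $\mathbf X\mid Y=y\sim N(y\beta_0,I_d)$. The joint density is proportional to $\exp(-\|x\|_2^2/2+y\beta_0^Tx-y^2/2)$. Expectations $E_0$ and norms $\|\cdot\|_{L^p}$ refer to this law.

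*Step 2: a polynomial partition of unity.* Let $k=\lfloor(1-2\tau)\ell(r^{-2})/m\rfloor$ and $D=mk-1$. Define real polynomials of degree at most $D$ by
$$\chi_l(y)=\operatorname*{Res}_{z=y_l}\frac{(z-y)^D}{\prod_{i=1}^m(z-y_i)^k},\qquad l=1,\dots,m.$$
The rational function behaves like $1/z$ at infinity, so $\sum_l\chi_l=1$. Integrating over $|z-y_l|=1/\{2(m+1)\}$ shows that the absolute coefficients of $\chi_l$ sum to at most $C^D$. For $y\in J_l$, integrating over $|z-y_l|=\eta$ gives, for small $r$,
$$|\chi_l(y)|\le\eta^{1-k}(2\eta)^D\{2(m+1)\}^{(m-1)k}\le\{160(m+1)q\}^{(m-1)k}\le q^{(1-4\tau)\ell(r^{-2})}.\tag{6}$$
The last step uses $160(m+1)q\le q^{1-\tau}$ and $(1-\tau)^2(1-2\tau)>1-4\tau$.

Obtain $g_l(u)$ from $\chi_l(y)$ by replacing each $y^t$ with $a^{-t}\mathrm{He}_t(u)$. Then $\sum_lg_l=1$ and $E_0\{g_l(U_0)\mid Y\}=\chi_l(Y)$. Set
$$V=\frac1a\sum_{l=1}^mU_l\,g_l(U_0).$$
Given $Y$, the $U_l$ are independent $N(aY,1)$ variables. Therefore
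$$E_0(V\mid Y,U_0)=Y,\qquad E_0(V\mid Y,U_l)=Y+(U_l/a-Y)\chi_l(Y)\quad(l\ge1).\tag{7}$$
The representation $\mathrm{He}_t(u)=E(u+\mathrm iZ)^t$ gives $\|\mathrm{He}_t(U_0)\|_{L^{8m}}\le(CD)^{D/2}$ for $t\le D$. By the choice of $k$, $D^{D/2}\le r^{-1+2\tau}$ and $C^D=r^{-o(1)}$. Hölder's inequality now shows that, for small $r$,
$$\|V\|_{L^{4m}}\le r^{-1+\tau}.\tag{8}$$

*Step 3: the alternatives.* Let $Z=\gamma^TW/r$. Under $P_0$ it is standard normal and independent of $(U_0,\dots,U_m,Y)$. Put $\mathcal E=\{|rZV|\le1/2\}$ and $h(\mathbf X)=1-rZV1_{\mathcal E}$, so that $1/2\le h\le3/2$. Let $P_\gamma$ have density proportional to
$$h(x)\exp(-\|x\|_2^2/2+y\beta_\gamma^Tx-y^2/2).$$
Under this law, $Y\mid\mathbf X\sim N(\beta_\gamma^T\mathbf X,1)$.

For small $r$ we have $\|\beta_\gamma\|_2^2\le1/3$. The density is then within a factor 3 of a centered normal density under which $\mathrm{Var}(Y)$ and the eigenvalues of $\mathrm{Cov}(\mathbf X)$ lie in $[1,3/2]$. Lemma 4.1 gives (C2) and $|EY|\le K$, so (C1) holds as well. The density of $Y$ is at least $1/20$ on $[0,1]$, whence $P_\gamma(Y\in J_l)\ge q$. Together with $P_\gamma(Y<0)\ge1/6$, this gives (C3).

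*Step 4: the divergence.* We have $dP_\gamma/dP_0=F/E_0F$, where
$$F=he^{rYZ}=1+rZ(Y-V)+\Delta$$
and
$$\Delta=(e^{rYZ}-1-rYZ)-rZV1_{\mathcal E}(e^{rYZ}-1)+rZV1_{\mathcal E^c}.$$
For small $r$, the first term of $\Delta$ has $L^2$ norm at most $Cr^2$. By (8), the second has norm at most $Cr^2\|V\|_{L^4}\le Cr^{1+\tau}$. The third has norm at most $2^{2m-1}\|rZV\|_{L^{4m}}^{2m}\le Cr^2$. Hence $\|\Delta\|_{L^2}\le Cr^{1+\tau}$.

Let $O$ be one observed record. When $Y$ lies in no $J_l$, the vector $W$ is hidden and $E_0\{Z(Y-V)\mid O\}=0$. By (7), this conditional mean also vanishes when $Y\in J_0$. When $Y\in J_l$ with $l\ge1$, it equals $-Z(U_l/a-Y)\chi_l(Y)$. Using (6),
$$\|E_0(F\mid O)-1\|_{L^2}\le Crq^{(1-4\tau)\ell(r^{-2})}+Cr^{1+\tau}.$$
The second term is negligible as $r\to0$, because $q^{\ell(r^{-2})}=r^{o(1)}$.

The likelihood ratio of $O$ is $E_0(F\mid O)/E_0F$, and $E_0F\to1$. Since $8\tau<\epsilon$, the laws $Q_\gamma$ of $O$ satisfy
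$$\chi^2(Q_\gamma\,\|\,Q_0)\le r^2q^{(2-\epsilon)\ell(r^{-2})}\tag{9}$$
for all $r$ below a threshold depending only on $m$ and $q$.

*Step 5: screening.* Take $r=N^{-1/2}q^{-(1-\epsilon)\ell(N)}$. Then $\ell(r^{-2})\sim\ell(N)$. For large $N$ we have $r\le a$, and the right side of (9) is at most $1/(4N)$.

If $d\ge2(m+1)$, some coordinate $j$ of $W$ has $P_0(j\in\hat{\mathcal A})\le2/\sqrt d$. Let $\gamma$ equal $r$ in that coordinate and zero elsewhere. By the Cauchy–Schwarz inequality,
$$P_\gamma(j\in\hat{\mathcal A})\le\big\{e^{n/(4N)}\cdot2/\sqrt d\big\}^{1/2}\le2d^{-1/8}.$$
This proves (a).

*Step 6: estimation.* Take $r=3\sqrt{s/N}\,q^{-(1-\epsilon)\ell(N/s)}$ and $t=s-m-1\ge s/2$. For large $d$, the Varshamov–Gilbert bound [18, Lemma 4.10] provides at least $\exp(cs\log d)$ binary vectors of length $d-m-1$ and weight $t$, with mutual Hamming distances at least $t/2$. Multiplying them by $r/\sqrt t$ gives vectors $\gamma$ of norm $r$ and mutual distance at least $r/\sqrt2$.

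By (9), the Kullback–Leibler divergence of each $Q_\gamma^{\otimes n}$ from $Q_0^{\otimes n}$ is $o(s\log d)$ as $N/s\to\infty$. Fano's inequality shows that, for some $\gamma$, the estimation error is at least $r/(2\sqrt2)\ge r/3$ with probability at least $1/2$. This proves (b). ∎

### Proof of Theorem 2.4

Let $\bar\mu$ be the mean of $\nu$. For $a(x)=1$, $x_j$ or $x_jx_k$, define
$$M_a(z)=\int a(x)\exp\{z\theta^T(x-\bar\mu)\}\,\nu(dx).$$
By the Cauchy–Schwarz inequality, $M_a$ is entire with $|M_a(z)|\le Ce^{C|z|^2}$. We have $M_1(0)=1$, $M_1'(0)=0$ and $1\le M_1\le C$ on $I$. For $y\in I$,
$$E\{a(\mathbf X)\mid Y=y\}=\mu_a(y):=M_a(y)/M_1(y).$$
These conditional laws have densities bounded in $L^2(\nu)$, so the conditional $\psi_1$ norm of $a(\mathbf X)$ is at most $C$. Identity (1) holds with $\Gamma$ the covariance matrix of $\nu$ and $b_j=\mu_{x_j}'(0)$.

Let $|p|_1$ be the sum of the absolute coefficients of a polynomial $p$ in powers of $y/B$. By Lemma 4.2 and Cauchy's estimate on $|z|=2B$, the Taylor polynomial $P_a$ of $M_a$ of degree $L$ satisfies $\|M_a-P_a\|_I\le CN^{-1/2}$ and $|P_a|_1\le C$.

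Fix $a=x_j$ with $O=O_{jj}$, or $a=x_jx_k$ with $O=O_{jk}$. Call a pair $(P,Q)$ of polynomials of degree at most $L$ *admissible* if $Q(0)=1$, $Q'(0)=0$ and $|P|_1,|Q|_1\le L$. Choose an admissible pair minimizing
$$\max_{0\le t\le2L}\Big|\frac1n\sum_{i\in O}(Y_i/B)^t\{Q(Y_i)a(\mathbf X_i)-P(Y_i)\}\Big|.\tag{10}$$
This is a linear program.

Condition on all $(Y_i,R_i)$. Except with probability $1/d$,
$$\Big|\frac1n\sum_{i\in O}(Y_i/B)^t\{a(\mathbf X_i)-\mu_a(Y_i)\}\Big|\le LN^{-1/2}$$
for all $t\le3L$ and all such $a$. Assume this event and that of Lemma 4.3.

For an admissible pair put $D=QP_a-PP_1$. On $I$ we have $Q\mu_a-P=D/M_1+O(LN^{-1/2})$. Hence each average in (10) is within $CL^2N^{-1/2}$ of
$$\frac1n\sum_{i\in O}(Y_i/B)^t\frac{D(Y_i)}{M_1(Y_i)}.\tag{11}$$
For large $N$ the pair $(P_a,P_1)$ is admissible and has $D=0$. At the minimizer, therefore, all the averages (11) with $t\le2L$ are at most $CL^2N^{-1/2}$ in absolute value.

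The polynomial $D$ has degree at most $2L$. Combining the averages (11) with the coefficients of $D$ gives
$$\frac1n\sum_{i\in O}D(Y_i)^2\le CL^2N^{-1/2}|D|_1.$$
On the other hand, the coefficient bound, Lemma 4.3 and the Cauchy–Schwarz inequality give
$$|D|_1^2\le C^L\,\frac1n\sum_{i\in O}D(Y_i)^2.$$
Thus $|D|_1\le C^LN^{-1/2}$. The normalizations at zero imply
$$D(0)=\mu_a(0)-P(0),\qquad D'(0)=\mu_a'(0)-P'(0).$$

Estimate $\mu_a(0)$ by $P(0)$ and $\mu_a'(0)$ by $P'(0)$, and form $\hat b$ and $\hat\Gamma$ by substitution. All their entries have error at most $\delta=C_1^LN^{-1/2}$, for a constant $C_1=C_1(K,q,B)$.

Finally, let $(\check\theta,\check u)$ minimize $u$ subject to $\|t\|_1\le u$ and $\|\hat\Gamma t-\hat b\|_\infty\le\delta(1+u)$. The pair $(\theta,\|\theta\|_1)$ is feasible, so $\|\check\theta\|_1\le\check u\le\|\theta\|_1$. If $s\delta\le1/(8K^2)$, Lemma 4.4 applies with $c_0=K^{-2}$ and $\lambda=\delta(1+K\sqrt s)$, and gives $\|\check\theta-\theta\|_2\le Cs\delta$. Since $L\sim\ell(N)$, the theorem follows on taking the constant in $\delta_N'$ large enough. ∎

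## References

1. Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. Journal of the American Statistical Association, 52:200-203.
2. Borwein, P. and Erdélyi, T. (1995). Polynomials and Polynomial Inequalities. Springer.
3. Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. The Annals of Statistics, 39:1012-1041.
4. Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when p is much larger than n. The Annals of Statistics, 35:2313-2351.
5. Choudhury, J. R., Verchand, K. A., Samworth, R. J., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
6. Daskalakis, C., Kontonis, V., Tzamos, C., and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. Conference on Learning Theory.
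7. Daskalakis, C., Rohatgi, D., and Zampetakis, M. (2020). Truncated linear regression in high dimensions. Advances in Neural Information Processing Systems, 33.
8. Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. Foundations of Computational Mathematics, 19:297-331.
9. Dytso, A., Poor, H. V., and Shamai, S. (2020). A general derivative identity for the conditional mean estimator in Gaussian noise and some applications. IEEE International Symposium on Information Theory.
10. Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society, Series B, 70:849-911.
11. Hatsell, C. and Nolte, L. (1971). Some geometric properties of the likelihood ratio. IEEE Transactions on Information Theory, 17:616-618.
12. Kouridakis, A., Mehrotra, A., Kalavasis, A., and Caramanis, C. (2026). Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534.
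13. Lai, P., Liu, Y., Liu, Z., and Wan, Y. (2017). Model free feature screening for ultrahigh dimensional data with responses missing at random. Computational Statistics & Data Analysis, 105:201-216.
14. Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. Journal of the American Statistical Association, 107:1129-1139.
15. Lin, D. Y., Zeng, D., and Tang, Z. Z. (2013). Quantitative trait analysis in sequencing studies under trait-dependent sampling. Proceedings of the National Academy of Sciences, 110:12247-12252.
16. Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. The Annals of Statistics, 40:1637-1664.
17. Luo, X. and Tsai, W. Y. (2012). A proportional likelihood ratio model. Biometrika, 99:211-222.
18. Massart, P. (2007). Concentration Inequalities and Model Selection. Springer.
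19. Ning, Y., Zhao, T., and Liu, H. (2017). A likelihood ratio framework for high-dimensional semiparametric regression. The Annals of Statistics, 45:2299-2327.
20. Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Transactions on Information Theory, 57:6976-6994.
21. Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
22. Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. Journal of the American Statistical Association, 89:846-866.
23. Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. The Annals of Statistics, 38:2620-2651.
24. Vershynin, R. (2018). High-Dimensional Probability. Cambridge University Press.
25. Wang, Q. and Li, Y. (2018). How to make model-free feature screening approaches for full data applicable to the case of missing response? Scandinavian Journal of Statistics, 45:324-346.
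26. Wang, Y., Wang, J., Balakrishnan, S., and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. Journal of Multivariate Analysis, 174:104526.
27. Zambom, A. Z. and Matthews, G. J. (2019). Sure independence screening in the presence of missing data. Statistical Papers, doi:10.1007/s00362-019-01115-w.
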